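# Two-Level LRU Caches with Disk-Resident Hit Counts Can Take Exponentially Long to Forget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Darwin (SIGCOMM 2023) chooses a CDN admission policy, or expert, by trying candidates on a live cache. Its guarantee counts rounds, and assumes that one round suffices for the cache to forget earlier experts. We show that forgetting can take exponentially many requests, even when requests are i.i.d.

Our model has an LRU memory cache in front of an LRU disk. An object is promoted after $f\ge2$ disk hits, and its hit count is lost when it leaves the disk. We construct workloads of $\Theta(n)$ objects, each with request probability $\Omega(1/n)$, on which one expert sustains a hit rate below 1% or above 99% for $e^{\Omega(n)}$ requests, depending on what ran before it. The exponent is optimal up to a factor of $\log n$. We also show that any algorithm identifying the better of two experts with error $\delta$ needs $e^{\Omega(n)}\log(1/(4\delta))$ requests on such a workload, provided it must remain correct when one very rare object is added.

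**CCS CONCEPTS:** • Networks → Network performance modeling; • Mathematics of computing → Markov processes

**KEYWORDS:** Content Delivery Networks, Cache Admission, Mixing Time, Lower Bounds

## 1 INTRODUCTION

A CDN server keeps a small Hot Object Cache (HOC) in front of a large Disk Cache (DC). Darwin [1] treats each pair of frequency and size thresholds for HOC admission as an expert, and finds the best one with a bandit algorithm. Its main theoretical claim is that the number of rounds does not grow with the number of experts.

An operator pays for requests, so the length of a round matters too. Darwin takes rounds to be long enough that a measured hit rate reflects the current expert alone [1, §4.2]. Each expert then has a mean reward determined by the traffic. We ask whether the guarantee can be strengthened to a polynomial bound on *requests*, at least for independent traffic.

The answer is no when hit counts are stored with the disk copies and promotion requires at least two disk hits. Objects missing from the HOC crowd one another out of the DC before they can earn promotion. Once most of them are in the HOC, the DC is quiet and the rest are promoted easily. Both conditions sustain themselves.

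For this model and any fixed $f\ge2$, we prove three results.

1. On an i.i.d. workload with $\Theta(n)$ objects, none rare, one expert has two regimes with hit rates arbitrarily close to 0 and 1. Each lasts $e^{\Omega(n)}$ requests. A trial of another expert leads to the high regime, and $f+1$ inserted requests lead back to the low one (Theorem 1).
2. There are two i.i.d. workloads, differing in one rare object, such that any algorithm that reliably names the better of two experts on both needs exponentially many requests. The experts' long-run hit rates differ by at least three percentage points on each (Theorem 2).
3. Every i.i.d. workload with $N$ objects and inverse-polynomial request probabilities mixes within $e^{O(N\log N)}$ requests (Theorem 3).

These are worst-case results. They do not dispute Darwin's measurements on production traces.

## 2 BACKGROUND

### 2.1 Cache Model

The HOC has capacity $H$ and the DC has capacity $D\ge H$. Each is an LRU list: inserted or hit objects go to the front, and objects are evicted from the back until the contents fit. Under expert $(f,s)$, an object is *eligible* if its size is at most $\min(s,H)$. A request for object $o$ is handled as follows.

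- **HOC hit.** The object moves to the front of the HOC. The DC does not change.
- **DC hit.** The object moves to the front of the DC and its count increases by one, capped at $f$. If the count is now $f$ and $o$ is eligible, $o$ is *promoted*, that is, copied into the HOC.
- **Miss.** If its size is at most $D$, the object enters the DC with count zero.

An uncached object thus needs at least $f+1$ requests to reach the HOC, as in [1].

The lifetime of a count is our assumption, since [1] does not specify it. Some form of expiry is necessary for $f$ to matter in the long run on a finite catalog. We omit the Bloom filter in front of the DC, because a filter that never forgets has no effect once every object has been seen.

We repeatedly use a standard property of LRU [2].

**Fact.** *An object placed at the front of a list stays in the list until its size, plus the sizes of the other distinct objects placed at the front since, exceeds the capacity.*

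### 2.2 Metrics

A *workload* is a distribution on a finite set of objects, from which requests are drawn independently. The *hit probability* of a state is the total request probability of the HOC residents. The *long-run hit rate* $\mu(E)$ of expert $E$ is the limit of its expected average hit probability, starting from empty caches.

The *mixing time* $t_{\rm mix}$ is the least $t$ with the following property. For any two initial states whose HOC residents are all eligible, the laws of the HOC contents are within total variation distance $1/2$ at every time from $t$ on.

An identification algorithm sees every request and may deploy or simulate any experts. It stops after $\tau$ requests and names an expert. It is *$\delta$-sound* on a workload if it names one with suboptimal $\mu$ with probability at most $\delta$.

## 3 MOTIVATION

### 3.1 A Single LRU Cache Is Easy

Consider one LRU cache that admits every missed object below a size threshold. Suppose there are $N$ objects, each with request probability at least $p$. By the Fact, the initial state is irrelevant once all of them have been requested. Hence $t_{\rm mix}=O(p^{-1}\log N)$, as is well known [3].

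Identification is also easy, even with arbitrarily rare objects. Take workloads $P,Q$ at total variation distance $d$, and couple their request sequences so that each position disagrees independently with probability $d$. Put $r_o=\min(P(o),Q(o))$.

A common request for $o$ has the same outcome in both caches if the sequences agree back to the preceding request for $o$. This fails with probability at most $d/r_o$. Summing over $o$ shows that the long-run hit rates differ by at most $(N+1)d$.

It therefore suffices to estimate the request distribution. If the best size threshold leads by $\Delta$, then $O(N^2(N+\log(1/\delta))/\Delta^2)$ requests identify it.

### 3.2 Requirements for a Lower Bound

Long memory can arise for uninteresting reasons. We exclude three of them from our mixing bound.

- *(R1) Requests are i.i.d.* The traffic carries no memory of its own.
- *(R2) No object is rare, and $f$ is constant.* Every eligible object is promoted in polynomial expected time.
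- *(R3) All residents are eligible.* The effect cannot be removed by purging objects that the new expert would reject.

## 4 WORKLOAD DESIGN

### 4.1 Objects and Capacities

Fix constants $\omega,\nu,\zeta>0$. Let $z=\lceil\zeta n\rceil$ and $v=\lceil\nu n\rceil$. Set
$$H=z(3n+1)+3n,$$
and take any $D\ge2H$. The workload $P_n$ has the following objects.

| Class | Number | Size | Weight of each |
|---|---|---|---|
| small | $n$ | 2 or 3, in any mixture | 1 |
| medium | $z+v$ | $3n+1$ | 1 |
| $W$ | 1 | $D-3$ | $\omega n$ |

Request probabilities are the weights divided by $\Lambda=n+z+v+\omega n$. The object $W$ never fits in the HOC.

Let $a$ and $b$ count the small and medium HOC residents, so that the hit probability is $(a+b)/\Lambda$. A small or medium object outside the HOC is *missing*.

The HOC has room for $z$ medium objects together with all the small ones, but never for $z+1$ medium objects. Under expert $(f,H)$, only one kind of promotion causes evictions: that of a medium object when $b=z$. It evicts the rearmost medium resident and all small residents behind it.

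### 4.2 The Feedback Loop

One request for $W$ removes every medium object from the DC. A small object survives $W$ alone, and is removed once both $W$ and another missing object have been requested. So the disk lifetime of a small object grows as HOC misses become less frequent, while that of a medium object does not.

Write $x=a/n$ and $y=(z+v-b)/n$, and define
$$R(m)=\frac{\omega}{m}+\frac{m}{m+\omega},\qquad 
\rho(x,y)=\frac{1-x}{y}\,R(1-x+y)^f,\qquad \rho(x)=\rho(x,\nu).\tag{1}$$
The function $R$ is decreasing and at least 1. Since $y\ge\nu$, we have $\rho(x,y)\le\rho(x)$.

We show in Appendix A that $R(1-x+y)$ is the limiting ratio of the two classes' chances of a repeat disk hit. The quantity $\rho(x,y)$ gives the limiting odds that the next promoted object is small.

When $b=z$, a medium promotion evicts about $x/\zeta$ small objects. So $a$ tends to rise where $\zeta\rho(x)>x$ and to fall where $\zeta\rho(x)<x$. For $\nu\ll1-x\ll\omega$, the odds grow like $(1-x)^{1-f}$. When $f\ge2$, this growth creates a second stable regime near $x=1$.

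**Theoretical Results.** Our first theorem shows that the two regimes can be as far apart as possible.

**Theorem 1.** *Fix an integer $F\ge2$ and $\eta\in(0,1/2)$. There are $\omega,\nu,\zeta,c>0$ such that, for all large $n$, all $D\ge2H$ and all $2\le f\le F$, each of the following holds under $P_n$ with probability at least $1-e^{-cn}$.*

*(a) From empty caches, expert $(f,H)$ has hit probability at most $\eta$ throughout the first $e^{cn}$ requests.*

*(b) Suppose expert $(f,3)$ first serves any fixed number $t\ge n^{f+2}$ of requests from empty caches, and $(f,H)$ then takes over. The hit probability is at least $1-\eta$ throughout the next $e^{cn}$ requests.*

*(c) Suppose that, in any state, $(f,H)$ receives $f+1$ consecutive inserted requests for a new object of size $H$. The hit probability is at most $\eta$ throughout the next $e^{cn}$ requests.*

*In particular, expert $(f,H)$ has $t_{\rm mix}\ge e^{cn}$.*

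The second theorem applies to every identification algorithm, whether or not it works in rounds.

**Theorem 2.** *Fix $f\ge2$. There are $\omega,\nu,\zeta,c>0$ such that the following holds for all large $n$ and all $D\ge2H$. Let $P_n$ have $\lfloor0.8n\rfloor$ small objects of size 2. Let $Q_n$ request an extra object of size $H$ with probability $e^{-cn}$, and otherwise follow $P_n$. For $E_1=(f,2)$ and $E_2=(f,H)$,*
$$\mu_{P_n}(E_2)\ge\mu_{P_n}(E_1)+0.03,\qquad \mu_{Q_n}(E_1)\ge\mu_{Q_n}(E_2)+0.03.$$
*For $\delta<1/4$, every algorithm that chooses between these experts and is $\delta$-sound on both workloads satisfies*
$$\mathbb E_{P_n}[\tau]\ge\tfrac14\,e^{cn}\log\frac1{4\delta}.$$

The last theorem limits how much further the mixing bound can go.

**Theorem 3.** *Consider any workload with $N$ objects, each with request probability at least $p$, and any capacities $D\ge H$. Every expert $(f,s)$ has*
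$$t_{\rm mix}\le\ell\lceil p^{-\ell}\rceil,\qquad \ell=2(f+1)N.$$

For fixed $f\ge2$ and inverse-polynomial $p$, the worst-case mixing time therefore lies between $e^{\Omega(N)}$ and $e^{O(N\log N)}$. All proofs are in Appendix A.

## 5 IMPLICATIONS AND LIMITS

**Would longer rounds help?** No subexponential round length works for all i.i.d. workloads in this model. By Theorem 1, the warm-up expert can determine another expert's reward for exponentially many requests.

**Would better features help?** The two histories in Theorem 1 can be driven by the very same requests. Any prediction of the hit rate of $(f,H)$ from traffic alone is then wrong by nearly $1/2$ for one of them. Theorem 2 also allows unlimited shadow caches.

**Is Theorem 2 only about rare objects?** No. By Section 3.1, the same perturbation changes the hit rate of a single LRU cache by an exponentially small amount. It is the long-lived low regime that amplifies it.

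**What is not shown?** The construction uses one object that almost fills the disk, and its constants are small. We have run no experiments and make no claim about typical traffic. The lower bounds do not cover $f=1$, counts that never expire, or servers that refresh the DC on HOC hits.

## 6 RELATED WORK

**Convergence of Caches.** Fill [3] analyzes the convergence of move-to-front. Li et al. [4] give upper bounds on the mixing times of single-level and multi-level policies under independent requests. Gast and Van Houdt [5] study a mean-field model of list-based policies that has a unique fixed point. With $f=1$, our hierarchy is the leave-copy-down scheme, analyzed through approximations in [6, 7]. We know of no earlier exponential mixing lower bound for an LRU hierarchy that meets R1–R3.

**Dependence on the Initial State.** The closest work is by Rosensweig et al. [8]. They exhibit cache networks whose steady state depends on the initial contents, and give sufficient conditions for ergodicity. Our example does eventually forget its initial state, by Theorem 3, so a qualitative ergodicity test would not detect its two regimes. Reineke and Grund [9] study sensitivity to the initial state on worst-case request sequences.

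**Metastability.** Self-sustaining congestion is an old idea, familiar from thrashing [10] and from bistable loss networks [11]. Recent work reports it in the prefix caches of language-model servers [12], where misses prolong sessions and enlarge the working set. Our feedback involves no service times, and the traffic does not react to the cache. The exponential drift argument we use is standard [13].

## 7 CONCLUSION

In a two-level LRU cache with disk-resident counts and $f\ge2$, a bound on the number of rounds cannot in general be turned into a polynomial bound on requests. This holds with two experts and i.i.d. traffic. A polynomial guarantee needs further assumptions on the workload or a different architecture. The case $f=1$ and the factor $\log N$ in the exponent remain open.

## A APPENDIX

In A.1–A.3 the expert is $(f,H)$ with $f\ge2$, and the workload is $P_n$. Constants may depend on $f,\omega,\nu,\zeta$, and can be chosen uniformly for $\zeta$ in a compact subset of $(0,\infty)$. All estimates are uniform in $D$ and in the starting state.

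A nonnegative random variable $Y$ is *light* if $\mathbb P(Y\ge j)\le Ce^{-cj}$ for all $j$, with $C,c>0$ independent of $n$. Suppose that successive terms are each light conditionally on the past, and that their number is light. Then their sum is light. Indeed, for a small constant $\gamma$, having more than $\gamma j$ terms is exponentially unlikely in $j$. A Chernoff bound says the same of the first $\gamma j$ terms summing to $j$ or more.

The DC is *clean* if it holds no object other than $W$. A *wipe* is a request for a missing medium object followed immediately by a request for $W$. A wipe leaves the DC clean. At least $v$ medium objects are always missing, so from any state the wait for a wipe is light.

### A.1 The Next Promotion

**Lemma 4.** *Start with a clean DC, and let the first promotion occur at request $T$.*

*(a) $\mathbb E[T]=O(n^f)$ and $\mathbb P(T\le n^{3/2})=o(1)$.*

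*(b) The promoted object is small with probability $r+o(1)$, where $r=\rho(x,y)/(1+\rho(x,y))$.*

*(c) With probability $1-o(1)$, no further promotion occurs before the DC is clean again.*

**Proof:** Consider the *frozen* system, in which promotions are suppressed. Its DC agrees with the real one through request $T$. Let $M=n(1-x+y)$ be the number of missing objects, and let $w=\omega n$.

*Repeat hits.* Suppose a missing object $o$ has just been requested. Removing it from the DC without a request for $W$ takes at least $z$ consecutive requests that avoid $W$. This has probability $e^{-\Omega(n)}$.

Apart from that event, the Fact determines whether the next request for $o$ is a DC hit. For medium $o$, it is a hit exactly when it precedes the next request for $W$. For small $o$, it is a hit exactly when it precedes the next request for $W$ or precedes all requests for other missing objects. Up to $e^{-\Omega(n)}$, the two probabilities are
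$$q_{\rm med}=\frac1{w+1},\qquad q_{\rm sm}=\frac1{w+1}+\frac1M-\frac1{w+M}.$$
Thus $q_{\rm sm}/q_{\rm med}=R(1-x+y)+o(1)$.

*Triggers.* Call position $t$ a *trigger* if it requests a missing object whose next $f$ requests are all DC hits in the frozen system. By the Fact, this depends only on requests from position $t$ on. By the strong Markov property, the probabilities of a small and a medium trigger are
$$\theta_{\rm sm}=\frac{n-a}{\Lambda}\,q_{\rm sm}^f,\qquad \theta_{\rm med}=\frac{z+v-b}{\Lambda}\,q_{\rm med}^f.$$
Their sum $\theta$ is $\Theta(n^{-f})$, and $\theta_{\rm sm}/\theta=r+o(1)$.

The DC starts clean, so the first promoted object last entered it at some position $t\le T$, and that position is a trigger. This gives $\mathbb P(T\le n^{3/2})\le n^{3/2}\theta=o(1)$. Moreover, the event $T\ge t$ depends only on requests before $t$. For each class $i$, therefore,
$$\mathbb P(\text{the promoted object has class }i)\le\sum_{t\ge1}\mathbb P(T\ge t)\,\theta_i=\theta_i\,\mathbb E[T].\tag{2}$$

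*The mean of $T$.* Put $\ell=\lceil\log^2n\rceil$, and divide the requests into blocks of length $L=\lceil\log^3n\rceil$. Let $U$ count the triggers whose $f+1$ requests all lie in a given block. No wipe lies within the span of a trigger, so
$$\mathbb E[U]\ge(L-\ell)\big(\theta-e^{-\Omega(\ell)}\big).$$

If $U\ge2$, the block contains $f+2$ requests for one missing object, or $f+1$ requests for each of two. This has probability $O(L^{2f+2}n^{-f-1})$. Hence
$$\mathbb P(U\ge1)\ge\mathbb E[U]-L\,\mathbb P(U\ge2)\ge(1-o(1))L\theta.$$

Blocks are independent, and $T$ is no later than the end of the first block with $U\ge1$. So $\mathbb E[T]\le(1+o(1))/\theta$, which completes (a).

By (2), class $i$ now has probability at most $\theta_i/\theta+o(1)$. The two probabilities sum to 1, which proves (b).

*No second promotion.* The probability that a wipe-free stretch of length $\ell$ starts at some $t\le T$ is at most $\mathbb E[T]e^{-\Omega(\ell)}=o(1)$. So with probability $1-o(1)$, the DC holds $O(\ell)$ objects at time $T$ and is clean again within $\ell$ requests. The chance that one of these requests is a DC hit on an object other than $W$ is $O(\ell^2/n)$. This proves (c). ∎

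### A.2 Reduction to a Random Walk

After a promotion, or after an arbitrary starting time, wait for the first moment at which both of the following hold:

- the DC is clean;
- every HOC resident has been hit since the later of the starting time and the most recent promotion.

Call this moment a *renewal*. A *step* runs from one renewal, through at least one promotion, to the next renewal.

At a renewal, the HOC order is uniformly random, given the resident set and the history of promotions and evictions. To see this, fix the time of the last promotion (or the start) and the time of the renewal. Permute the residents' names in the requests between these times. This preserves probabilities, the DC and the renewal time, and it permutes the final order accordingly.

The resident sets at renewals therefore form a Markov chain. Statements about a step are conditional on the resident set at its start.

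We also allow *stray requests*. Each request is then replaced, independently with probability $\varepsilon\le n^{-f-1}$, by a request for an extra object that is never promoted.

**Lemma 5.**

*(a) From any state, the number of promotions before the next renewal is light, and the expected number of requests is $O(n^f)$. The same holds for a step.*

*(b) The largest displacement of $(a,b)$ during a step is light.*

*(c) With $r$ as in Lemma 4, the increments over a step satisfy $\mathbb P(\Delta a=1)\ge r-o(1)$ and*
$$\big(\mathbb E[\Delta a],\,\mathbb E[\Delta b]\big)=o(1)+\begin{cases}(r,\ 1-r)&\text{if }b<z,\\ \big(r-(1-r)x/\zeta,\ 0\big)&\text{if }b=z.\end{cases}$$

*The tail bounds and (c) also hold with stray requests, uniformly in $\varepsilon$.*

**Proof:** (a) Call the stretch from a promotion to the next clean moment a *burst*. Treat the stretch from the starting time to the first clean moment as a burst too. Each burst has conditionally light length.

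From a clean state, with probability $1-o(1)$, the next $n^{3/2}$ requests contain no promotion, hit every resident, and then contain a wipe. This follows from Lemma 4(a) and a union bound over residents. So each burst is the last one before a renewal with conditional probability $1-o(1)$.

The number of bursts is therefore light, and so is their total length, which bounds the number of promotions. Each wait after a burst has mean $O(n^f)$ by Lemma 4(a).

(b) Increases in $a$ and $b$ are bounded by the number of promotions, and $b$ never decreases. Call the residents at the start of the step *original*. Any net decrease in $a$ is at most the number of original small residents evicted.

Generate HOC hits by list position, and reveal the identity of an original resident only when it is evicted. This is valid because all residents have the same request probability and none starts with a disk copy. Since the initial order is uniform, each revealed identity is uniform among those not yet revealed.

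Evictions occur only when $b=z$. During the first $z/2$ promotions, at least $z/2$ of those $z$ medium residents are original. Each revealed object is then medium with conditional probability at least $z/(2(n+z))$, and evicting a medium object ends the evictions for that promotion. So each such promotion evicts a conditionally light number of original small residents.

At most $n$ can be evicted in total, so only tail levels $j\le n$ matter. Apply the bound for sums of light variables with $\gamma\le\zeta/2$. It uses only the first $z/2$ promotions, and proves (b).

(c) By Lemma 4(c) and the proof of (a), a step has exactly one promotion with probability $1-o(1)$. By (b) and Cauchy–Schwarz, its mean increments are within $o(1)$ of those caused by its first promotion.

The class of that promotion does not depend on which residents received the earlier HOC hits. Uniformly chosen hits preserve a uniform order. So the order just before the promotion is uniform and independent of the class.

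If $b=z$, each small resident lies behind all medium residents with probability $1/(z+1)$. A medium promotion thus evicts $a/(z+1)=x/\zeta+o(1)$ small objects on average. Lemma 4(b) now gives (c).

With stray requests, wipes still occur at a constant rate, and both symmetry arguments are unchanged. A stray request occurs within $n^{3/2}$ requests, or within one step of the coupled unperturbed process, with probability $O(\varepsilon n^f)=o(1)$. The tail bounds and (c) follow as before. ∎

### A.3 Exponential Barriers

**Lemma 6.** *In each case below there is $c>0$ such that, for large $n$, the stated bound on $a$ holds throughout $e^{cn}$ requests with probability at least $1-e^{-cn}$.*

*(a) Suppose $0<\lambda<1$ and $\zeta\rho(x)<\lambda$ on $[0,\lambda]$. From any state with $a+b\le1$, we have $a\le\lambda n$. This also holds with stray requests, with $c$ independent of $\varepsilon$.*

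*(b) Suppose $0<\lambda<\lambda'<1$ and $\zeta\rho(x)>x$ on $[\lambda,\lambda']$. From a renewal with $a\ge\lambda'n$, we have $a\ge\lambda n$. One constant $c$ serves any compact range of $\zeta$ on which the hypothesis holds.*

**Proof:** Let $\phi$ be an affine function of $(a,b)$ with bounded slopes, and fix constants $\alpha<\beta$. Suppose that $\mathbb E[\Delta\phi]\le-\gamma<0$ at every renewal with $\phi\in[\alpha n,\beta n]$. We claim that, from a renewal with $\phi\le\alpha n$,
$$\mathbb P(\phi>\beta n\text{ at some moment in the first }t\text{ steps})\le t\,e^{-\Omega(n)}.\tag{3}$$

Use Lemma 5(b) and the inequality $e^u\le1+u+u^2e^{|u|}$. They give a constant $\xi>0$ with $\mathbb E[e^{\xi\Delta\phi}]\le1$ throughout the band.

Put $d=(\beta-\alpha)n/4$. Except with probability $te^{-\Omega(n)}$, no step displaces $\phi$ by more than $d$. In that case a crossing requires a renewal with $\phi\in(\alpha n,\alpha n+d]$, followed by renewals that stay in the band until $\phi\ge\beta n-d$. For each possible index of the first renewal, the supermartingale maximal inequality bounds this probability by $e^{-2\xi d}$. This proves (3).

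Each step contains at least one request, so it remains to choose $\phi$ in each case.

(a) Choose $\kappa$ and $\alpha$ with $\max_{[0,\lambda]}\zeta\rho<\kappa<\alpha<\lambda$. Take $\beta=\lambda$ and
$$\phi=a+\frac\kappa\zeta\,(z-b)\ \ge\ a.$$
In the band we have $x\le\lambda$. By Lemma 5(c), the drift is, up to $o(1)$,
$$\frac{\rho(x,y)-\kappa/\zeta}{1+\rho(x,y)}\quad\text{if }b<z,\qquad \frac{\rho(x)-x/\zeta}{1+\rho(x)}\quad\text{if }b=z.$$
In the second case $x\ge\alpha>\kappa$. Both expressions are therefore at most a negative constant.

Initially $\phi\le\kappa n+O(1)$, and a promotion raises $\phi$ by at most 1. By Lemma 5(a), $\phi\le\alpha n$ through the first renewal, except with probability $e^{-\Omega(n)}$. Now apply (3).

(b) Take $\phi=-a$ with the band $[-\lambda'n,-\lambda n]$. If $b=z$, the hypothesis bounds the drift of $a$ below by a positive constant. If $b<z$, the drift is $r+o(1)$, which is bounded below because $x\le\lambda'<1$. Apply (3).

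The resulting constant depends only on the band, the drift margin and the tail constants. This gives the uniformity in $\zeta$. ∎

### A.4 Proof of Theorem 1

Choose
$$\omega=\eta/4,\qquad \nu=\eta^3\,2^{-F-9},\qquad \zeta=\eta\nu\,2^{-F-2}.$$

*Low regime.* For $x\le\eta/2$ we have $R(1-x+\nu)\le2$, so $\zeta\rho(x)\le\zeta2^F/\nu=\eta/4$. Lemma 6(a) applies with $\lambda=\eta/2$. While $a\le\eta n/2$, the hit probability is at most $\eta/2+\zeta+o(1)<\eta$. This proves (a).

In (c), the inserted requests promote the new object, which evicts everything else. The hit probability is then zero until the next promotion. That promotion evicts the new object and leaves $a+b=1$, so Lemma 6(a) applies again.

*High regime.* We have
$$\zeta\rho(1-\nu)=\zeta R(2\nu)^f\ge\zeta\Big(\frac{\omega}{2\nu}\Big)^2=2.$$
By continuity, Lemma 6(b) applies with $\lambda=1-\nu$ and some $\lambda'\in(\lambda,1)$.

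Expert $(f,3)$ never evicts from the HOC, and $f+1$ consecutive requests for a small object make it resident. After $n^{f+2}$ or more requests, it has therefore reached $(a,b)=(n,0)$, except with probability
$$n\exp\!\big(-\lfloor n^{f+2}/(f+1)\rfloor\,\Lambda^{-f-1}\big)=e^{-\Omega(n)}.$$

After the switch, the first $z$ promotions cause no evictions. By Lemma 5(a), the first renewal has $a=n$, except with probability $e^{-\Omega(n)}$. Lemma 6(b) then keeps the hit probability at least
$$\frac{1-\nu}{1+\zeta+\nu+\omega}-o(1)>1-\eta.$$
This proves (b).

Both starting states contain only eligible residents, and $\eta<1-\eta$. The bound on $t_{\rm mix}$ follows. ∎

### A.5 Proof of Theorem 2

We tune the low regime to be exponentially long-lived, but much shorter-lived than the high regime. The high regime then dominates under $P_n$. Under $Q_n$, the rare object keeps returning the cache to the low regime.

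**Parameters.** Take $\omega=4$. From $mR(m)=4+m^2/(m+4)$ we get
$$-R'(m)/R(m)\ge1/m-m/8.$$
Put $u=1-x$ and $m=u+\nu$, with $\nu\le0.01$. Since $f\ge2$,
$$(\log\rho)'(x)\ge\frac2m-\frac m4-\frac1u.$$
As $\nu\to0$, the right side converges to $1/u-u/4$, uniformly for $u\in[0.01,1]$. This limit is at least $3/4$ everywhere, and at least $2.4$ for $u\le0.4$.

We can therefore fix $\nu\le0.01$ so that $\rho$ increases on $[0,0.99]$ and $x/\rho(x)$ strictly decreases on $[0.6,0.99]$. Let
$$\zeta_0=\max_{0\le x\le0.99}\frac{x}{\rho(x)},$$
attained at $x_*\in(0,0.6]$. Note that $\zeta_0\le1/\rho(0)\le\nu$.

Choose $\zeta_1<\zeta_0$ with $x/\rho(x)<\zeta_1$ on $[0.98,0.99]$. Lemma 6(b) applies to this interval, with one constant $c_1$ for all $\zeta\in[\zeta_1,\zeta_0]$. Put $\xi=c_1/2$, and fix $\zeta\in[\zeta_1,\zeta_0)$ so close to $\zeta_0$ that
$$\gamma:=1/\zeta-1/\zeta_0\le\xi/32.$$

On $[0,x_*]$ we have $\zeta\rho(x)\le\zeta\rho(x_*)<x_*$. So Lemma 6(a) applies with $\lambda=x_*$ and some constant $c_2$. Set $c=c_2/(4(f+1))$ and $\varepsilon=e^{-cn}$.

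**Expert $E_2$ under $P_n$.** On $[0,0.99]$ we have $\rho(x)\ge x/\zeta_0$, and hence $\rho(x)-x/\zeta\ge-\gamma$. Also $\rho(x,y)\ge1/2-o(1)$ there, because $y\le0.02+o(1)$.

By Lemma 5(c), every step that starts with $a<0.99n$ has $\mathbb E[\Delta a]\ge-2\gamma$ and $\mathbb P(\Delta a=1)\ge1/4$. Since $e^u-1-u$ is nonnegative, and is at least $u^2/2$ for $u\ge0$,
$$\mathbb E[e^{\xi\Delta a}]\ge1-2\gamma\xi+\xi^2/8\ge1+\xi^2/16.$$

The quantity $e^{\xi a}$ lies in $[1,e^{\xi n}]$ and gains at least $\xi^2/16$ in expectation in each such step. By optional stopping and Lemma 5(a), a renewal with $a\ge0.99n$ is reached from any state in $O(n^fe^{c_1n/2})$ expected requests.

Fix a time $t\ge e^{c_1n}$. By Markov's inequality, such a renewal occurs during the preceding $e^{c_1n}$ requests with probability $1-o(1)$. Lemma 6(b) then gives $a\ge0.98n$ at time $t$ with probability $1-o(1)$. The errors are uniform in $t$, so
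$$\mu_{P_n}(E_2)\ge0.98\,n/\Lambda-o(1).\tag{4}$$

**Expert $E_2$ under $Q_n$.** Let $X$ be the extra object. Put $L=\lfloor e^{c_2n/2}\rfloor$ and fix $t\ge L$. Since $L\varepsilon^{f+1}\to\infty$, the preceding $L$ requests contain $f+1$ consecutive requests for $X$ with probability $1-o(1)$. After them, $X$ is the only HOC resident.

Suppose that this happens and that $a>x_*n$ at time $t$. Then $X$ was last evicted from the HOC at some time $t'$ in the window. At that time $a+b=1$, and $X$ is not promoted between $t'$ and $t$.

Until $X$ is promoted again, the process coincides with the one in which requests for $X$ are stray. For each $t'$, Lemma 6(a) therefore bounds the probability of this event by $e^{-c_2n}$. A union bound over $t'$ gives $Le^{-c_2n}=o(1)$. Hence
$$\mu_{Q_n}(E_2)\le(x_*n+z)/\Lambda+o(1)\le0.61\,n/\Lambda+o(1).\tag{5}$$

**Expert $E_1$.** Under either workload, $E_1$ eventually holds exactly the objects of size 2 and never evicts them. Its long-run hit rate is $0.8\,n/\Lambda+o(1)$. Since $\Lambda/n\le5.02+o(1)$, (4) and (5) give both gaps of $0.03$.

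**The stopping time.** Conditioned on $X$ not appearing, the first $t$ requests under $Q_n$ have the same law as under $P_n$. Soundness on $Q_n$ gives
$$(1-\varepsilon)^t\;\mathbb P_{P_n}(\tau\le t,\ \text{output }E_2)\le\delta.$$
Together with soundness on $P_n$, this yields
$$\mathbb P_{P_n}(\tau\le t)\le\delta+\delta e^{2\varepsilon t}.$$

For $t=\lfloor\log(1/(4\delta))/(2\varepsilon)\rfloor$, the right side is at most $1/2$. Therefore
$$\mathbb E_{P_n}[\tau]\ge\frac{t+1}2\ge\frac1{4\varepsilon}\log\frac1{4\delta}.\qquad∎$$

### A.6 Proof of Theorem 3

Fix an order of the objects. A *pass* requests each object $f+1$ times in a row, in this order. Feed the same requests to two copies of the cache whose initial HOC residents are all eligible.

During a pass, each eligible object reaches the front of the HOC by the end of its run. By the Fact, the two HOC lists agree after the pass. If all eligible objects fit in the HOC together, the lists then agree forever.

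Otherwise, consider a second pass immediately after the first. By the Fact, each eligible object has left the HOC by the time its run begins. So every object of size at most $D$ reaches the front of the DC during its run, and ends the run with count $f$. This happens in the same order in both copies. By the Fact again, the DC lists and counts also agree after the second pass, and the copies coincide from then on.

Two passes form a word of length $\ell=2(f+1)N$, which has probability at least $p^\ell$. Among $\lceil p^{-\ell}\rceil$ disjoint blocks of length $\ell$, it fails to appear with probability at most $1/e<1/2$. The coupling inequality completes the proof. ∎
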